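# Beyond Median-of-Means: Optimal Mean Estimation for Heavy-Tailed Linear Time Series with Power-Law Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately the mean of a heavy-tailed linear time series with power-law memory can be estimated at a prescribed confidence level. The model is a $d$-dimensional moving average with coefficients $(1+l)^{-\beta}$, where $\beta>1/2$ is known. Its i.i.d. innovations have an unknown law, with a known bound on a moment of order $q\ge2$. We find the minimax max-norm confidence radius up to constant factors, for all sample sizes $n\ge n_0$ and all error probabilities $\delta\le1/2$ with $d/\delta\ge64$. The optimal error has tail index $q+(q\beta-1)/2$. Median-of-means, Huber's estimator and every other estimator that stays within the range of the data have worst-case tail index at most $q$. Under long memory and finite variance, the optimal radius is $n^{1/2-\beta}(d/\delta)^{2/(2\beta+3)}$, while none of those estimators improves on the rate of the sample mean. The optimal procedure extrapolates and removes the effect of shocks that occurred before the sample began. In a polynomial range of $d/\delta$, the same rates hold for causal, invertible long-memory fractional ARIMA models with unknown short-memory coefficients.

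**Keywords:** Heavy-tailed distribution, Long memory, Median-of-means, Minimax lower bound, Prony's method

**Mathematics Subject Classification (2020):** 62M10, 62G35, 62C20

## 1 Introduction

For independent data, heavy tails do not affect the optimal rate of mean estimation. Under a finite variance, the sample mean of $n$ vectors in $\mathbb R^d$ has worst-case max-norm error of order $\sqrt{d/(n\delta)}$ at confidence $1-\delta$. The median-of-means (MoM) and Huber-type estimators reduce this to $\sqrt{\log(d/\delta)/n}$ (Catoni, 2012; Devroye et al., 2016; Lugosi and Mendelson, 2019). Deviation bounds for such estimators are also available under mixing conditions (Lerasle and Oliveira, 2011; Lovas and Tukora, 2026) and under geometric decay of the functional dependence measure of Wu (2005); see Zhang (2021) and Xu et al. (2026b).

Our starting point is Xu et al. (2026a), who allow the dependence to decay polynomially. They bound the error of MoM by a multiple of $\sqrt{(\log n)^3/n}$ with probability $1-O(d/n)$. They test the bound on the linear process with coefficients $(1+l)^{-\beta}$, which their theorem covers when $\beta>2$. This leaves open what the best attainable accuracy is for that process, and whether MoM attains it.

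The question is most pressing when $1/2<\beta<1$, where the process has long memory. In that regime the sample mean has the same rate as the best linear unbiased estimator (Adenstedt, 1974; Samarov and Taqqu, 1988), and for Gaussian data $M$-estimators are asymptotically equivalent to it (Beran, 1991). Large deviations of sums of heavy-tailed linear processes are also well understood (Mikosch and Samorodnitsky, 2000; Peligrad et al., 2014). We are not aware of a result that identifies the best confidence radius over all estimators.

This paper finds that radius, up to constants, for every known $\beta>1/2$ and every moment order $q\ge2$. Theorem 3.1 gives the upper bound and Theorem 3.2 the matching lower bound. For $q=2$ and $\beta<1$ the answer is

$$
n^{1/2-\beta}\,(d/\delta)^{1/(\beta+3/2)} .
$$

Sub-Gaussian estimation is therefore impossible in this regime, even when the filter is known. Yet the Chebyshev rate $n^{1/2-\beta}(d/\delta)^{1/2}$ can be beaten by a polynomial factor. Theorem 3.3 shows that no estimator confined to the range of the data can beat it. An optimal estimator must sometimes return a value larger than every observation, or smaller than every observation.

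The reason is that one large innovation in the distant past shifts all block means in the same direction, so a vote among blocks cannot remove it. It also leaves a small slope and curvature in the data, from which the shift can be extrapolated. The main difficulty is to show that several shocks cannot conceal one another more cheaply than a matched pair does. For this we use annihilating polynomials, an idea that goes back to Prony and is standard in super-resolution and mixture estimation (Batenkov et al., 2021; Wu and Yang, 2020). The weighted inequality that we derive from it, Lemma A.3, yields the exact exponent with no logarithmic loss.

Section 2 describes the model. Section 3 presents the estimator and the main theorems, Section 4 works out two examples, and Section 5 concludes. All proofs are in the supplementary material.

### 1.1 Notation

We write $[n]=\{1,\dots,n\}$ and $\mathbf 1=(1,\dots,1)^\intercal$. The Euclidean and maximum norms are $|\cdot|_2$ and $|\cdot|_\infty$, and $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$. We use $a\wedge b$ and $a\vee b$ for the minimum and maximum, and $a_+=a\vee0$. Positive constants $c,C,C_0,\dots,n_0,D_0$ depend only on the parameters $\beta,q,B,f_0$ introduced below. The values of $c$ and $C$ may change between occurrences, and $a\asymp b$ means $c\le a/b\le C$.

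## 2 Preliminaries

### 2.1 Linear Processes with Power-Law Memory

We observe $\mathbf X_1,\dots,\mathbf X_n\in\mathbb R^d$ from the stationary process

$$
\mathbf X_i=\boldsymbol\mu+\sum_{l=0}^\infty a_l\,\boldsymbol\epsilon_{i-l}. \tag{2.1}
$$

**Assumption 1** (Moments). *The vectors $\boldsymbol\epsilon_i$ are i.i.d. and centered, and $\max_{j\in[d]}\|\epsilon_{i,j}\|_q\le1$ for some $q\ge2$.*

The coordinates may depend on one another arbitrarily. Any other known moment bound reduces to $1$ by rescaling.

**Assumption 2** (Power-law memory). *For some $\beta>1/2$ and $B\ge0$, with $\varphi_l=(1+l)^{-\beta}$,*

$$
|a_l-\varphi_l|\le B(1+l)^{-\beta-1},\qquad l\ge0 .
$$

**Assumption 3** (Spectral non-degeneracy). *The transfer function $\hat a(\lambda)=\sum_l a_le^{\mathrm il\lambda}$ satisfies $|\hat a(\lambda)|\ge f_0>0$ almost everywhere.*

Assumption 3 is used only for the lower bound. The filter $a=\varphi$ satisfies Assumptions 2 and 3 with $B=0$ and $f_0=1/2$, because a convex sequence decreasing to zero has $\operatorname{Re}\hat a\ge a_0/2$ (Zygmund, 1959, Chapter V). After rescaling, both assumptions also hold for every causal and invertible fractional ARIMA filter with differencing order $1-\beta\in(0,1/2)$ (Hosking, 1981). This follows from Stirling's formula and the geometric decay of ARMA coefficients.

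### 2.2 The Minimax Confidence Radius

Fix the filter. The confidence radius of an estimator and the minimax radius are

$$
\operatorname{rad}(\hat{\boldsymbol\mu})=\inf\Big\{r:\ \sup\mathbb P\big(|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty>r\big)\le\delta\Big\},\qquad R(n,d,\delta)=\inf_{\hat{\boldsymbol\mu}}\operatorname{rad}(\hat{\boldsymbol\mu}).
$$

The supremum runs over all $\boldsymbol\mu\in\mathbb R^d$ and all innovation laws satisfying Assumption 1. Estimators may depend on the filter and on $\delta$. Throughout the paper,

$$
0<\delta\le1/2,\qquad D:=d/\delta\ge64,\qquad t:=\log D .
$$

The standard deviation of the sample mean is at most a constant multiple of

$$
s_n=\begin{cases}n^{1/2-\beta},&\beta<1,\\ n^{-1/2}\log n,&\beta=1,\\ n^{-1/2},&\beta>1.\end{cases}
$$

Define

$$
\gamma=q\beta-1,\qquad \kappa=q+\gamma/2,\qquad \eta=n^{-\gamma}s_n^{-q},\qquad \Lambda=\eta D .
$$

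For $n\ge3$ we have $n^{1/2-\beta}\le s_n\le1$ and $\eta\le1$. The minimax radius will turn out to be of order $s_n\Psi$, where

$$
\Psi=\sqrt t+\big(\Lambda t^{\gamma/2}\big)^{1/(q+\gamma)}+\Lambda^{1/\kappa}. \tag{2.2}
$$

For filters other than $\varphi$ we restrict the range of $D$, by requiring that

$$
B=0\qquad\text{or}\qquad\Lambda\le n^q. \tag{2.3}
$$

The second condition holds whenever $d/\delta\le n^q$.

## 3 Optimal Mean Estimation under Power-Law Memory

### 3.1 Tail-Robust Estimation by Extrapolation

We first explain the exponent $\kappa$ informally. Measure time in units of $n$ and the data in units of $s_n$. A shock at distance $K$ before the sample adds approximately $F(x)=A(1+x/K)^{-\beta}$ to the data. Assumption 1 allows such a shock to have probability of order $\eta A^{-q}K^{-\gamma}$. Its level is determined by its slope and curvature:

$$
A=\frac{\beta+1}{\beta}\,\frac{F'(0)^2}{F''(0)} .
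$$

This is an analogue of the extrapolation formula of Aitken (1926). It can be used until the curvature, of order $A/K^2$, sinks into the noise at $K\asymp\sqrt A$. Shocks that cannot be corrected thus have probability of order $\eta A^{-q-\gamma/2}=\eta A^{-\kappa}$.

The actual estimator fits several shocks at once. Let $J$ be the smallest integer such that $J\ge2\beta+4$ and, if $q>2$, also $J\ge8q\beta/(q-2)$. Put $Q=2J$, and let $G$ be the integer of Lemma A.2. If $q=2$ and $D<\eta^{-2}$, let $k$ be the smallest odd integer with $k\ge t+Q$. Otherwise let $k=1$. Define

$$
b_1=(1\vee\Lambda)^{1/(2\kappa)},\qquad \bar N=\sqrt t+b_1,\qquad b_2=\big(1\vee\Lambda\bar N^{-q}\big)^{1/(q+\gamma)},
$$

$$
\omega_b(K)=K^{(\gamma-1)_+}\vee\frac{(K\wedge b)^{\gamma+1}}{b},\qquad K,b\ge1 .
$$

Each time $u\le n$, including those before the sample, receives the weight

$$
w_u=\frac{\omega_{b_1}(K_u)\vee\omega_{b_2}(K_u)}{(nK_u)^{q\beta}\,s_n^q},\qquad K_u=1+|u|/n .
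$$

The following steps are applied separately to each coordinate series $X=(X_1,\dots,X_n)$.

1. **Blocking.** Let $m=\lfloor n/\{(Q+1)(G+Q+1)\}\rfloor$. Cut $Q+1$ consecutive *segments* of length $(G+Q+1)m$ from the start of the sample. The last $(Q+1)m$ times of a segment form its *window*. For $k'\in\{1,k\}$, place $k'$ consecutive *cells* of length $2\lfloor m/(2k')\rfloor$ at the start of each window. The second half $P$ of a cell is a *probe of level $k'$*. For $x\in\mathbb R^n$ set
$$
|x|_P=\max_{0\le r\le Q}\Big|\frac1{\operatorname{card}(P)}\sum_{i\in P}x_{i+rm}\Big| .
$$

2. **Residual block means.** A *candidate* is a pair $(\theta,e)$, where $\theta\in\mathbb R$ and $e=(e_u)_{u\le n}$ has at most $J$ nonzero entries. A segment is *free* if $e$ vanishes on it. With $(\varphi*e)_i=\sum_{u\le i}\varphi_{i-u}e_u$, put
$$
N_{k'}(\theta,e)=1\vee\max_{\text{free segments}}\ \operatorname*{med}_P\ \frac{|X-\theta\mathbf 1-\varphi*e|_P}{s_n},
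$$
where the median is over the probes of level $k'$ in the segment.

3. **Penalty.** For $N\ge1$, put
$$
\operatorname{pen}_N(e)=N^{qJ}\Big\{\prod_u\Big(1+\frac{w_u|e_u|^q}{N^q}\Big)-1\Big\}=\sum_{1\le\operatorname{card}(S)\le J}N^{q\{J-\operatorname{card}(S)\}}\prod_{u\in S}w_u|e_u|^q .
$$

4. **Selection.** A candidate is *admissible* if
$$
\operatorname{pen}_{N_1(\theta,e)}(e)\le C_0\Lambda\qquad\text{and}\qquad N_k(\theta,e)\le C_0\bar N . \tag{3.1}
$$
Return the midpoint of the infimum and supremum of the admissible values of $\theta$. Return $0$ if there are none.

The set of admissible triples $(X,\theta,e)$ is a countable union of compact sets, so the estimator is measurable. It depends on the filter only through $\beta$ and the bound $B$.

**Theorem 3.1** (Upper bound). *Suppose that Assumptions 1 and 2 and condition (2.3) hold, and that $n\ge n_0$. For a suitable constant $C_0$, the estimator above satisfies*

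$$
|\hat{\boldsymbol\mu}-\boldsymbol\mu|_\infty\le Cs_n\Psi
$$

*with probability at least $1-\delta$. The constants depend only on $\beta$, $q$ and $B$.*

### 3.2 Optimality and the Limits of Median-of-Means

**Theorem 3.2** (Minimax rate). *Suppose that Assumptions 2 and 3 and condition (2.3) hold, and that $n\ge n_0$. Then $R(n,d,\delta)\ge cs_n\Psi$. Consequently,*

$$
R(n,d,\delta)\asymp s_n\times\begin{cases}\sqrt t,&\Lambda\le t^{q/2},\\[2pt] (\Lambda t^{\gamma/2})^{1/(q+\gamma)},&t^{q/2}\le\Lambda\le t^{\kappa},\\[2pt] \Lambda^{1/\kappa},&\Lambda\ge t^{\kappa}.\end{cases}
$$

Each regime has its own least favorable configuration. In the first, Gaussian noise imitates a change of the mean. In the second, it imitates the slope left by a remote shock. In the third, two shocks at different distances leave the same slope and different levels. Under the conditions of the theorem, the sub-Gaussian rate $s_n\sqrt t$ is attainable if and only if $\Lambda=O(t^{q/2})$.

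Call an estimator *range-preserving* if $\min_iX_{i,j}\le\hat\mu_j\le\max_iX_{i,j}$ for every $j$. Examples are the sample mean, MoM with any blocks, trimmed means, and the $M$-estimators of Huber and Catoni with any data-driven tuning.

**Theorem 3.3** (The need for extrapolation). *Let $n\ge n_0$ and $D\ge D_0$. The bound*

$$
\operatorname{rad}(\hat{\boldsymbol\mu})\ge c\,s_n\Lambda^{1/q}=c\,n^{-\beta}(nD)^{1/q}
$$

*holds in each of the following cases.*

(a) *Assumption 2 holds and $\hat{\boldsymbol\mu}$ is range-preserving.*

(b) *The filter is $a_l=2^{-\beta\lfloor\log_2(1+l)\rfloor}$ and $\hat{\boldsymbol\mu}$ is arbitrary.*

The filter in (b) lies between $\varphi$ and $2^\beta\varphi$, so the two processes have the same functional dependence measures up to a constant factor. Their minimax radii nevertheless differ by a power of $\Lambda$. The size of the dependence measure therefore does not determine the optimal rate, and Theorem 3.1 cannot extend to a class defined by that size alone.

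The results can also be expressed through moments of the error.

**Corollary 3.4** (Optimal tail index). *Let $a=\varphi$, $d=1$ and $n\ge n_0$. There is a single estimator $\tilde\mu$ such that, for every $\mu$ and every law satisfying Assumption 1,*

$$
\mathbb P(|\tilde\mu-\mu|>xs_n)\le Cx^{-\kappa}\qquad\text{for all }x>0 .
$$

*The minimax value of $\mathbb E|\hat\mu-\mu|^p$ is finite for $0<p<\kappa$ and infinite for $p>\kappa$. Among range-preserving estimators it is infinite for every $p>q$.*

## 4 Examples

### 4.1 Example 1: long memory with finite variance

Take $q=2$ and $1/2<\beta<1$, so that $\Lambda=d/\delta$. Then

$$
R(n,d,\delta)\asymp n^{1/2-\beta}(d/\delta)^{2/(2\beta+3)} .
$$

This holds for all $d/\delta\ge64$ when $a=\varphi$, and for $64\le d/\delta\le n^2$ for the fractional ARIMA filters of Section 2.1. By Chebyshev's inequality and Theorem 3.3(a), the sample mean already has the best rate among range-preserving estimators once $D\ge D_0$.

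For fixed $\delta$, the minimax radius is nondecreasing in $d$, and it tends to zero exactly when $d=o(n^{(\beta-1/2)(\beta+3/2)})$. Range-preserving estimators need $d=o(n^{2\beta-1})$.

### 4.2 Example 2: short memory with finite variance

Take $q=2$, $a=\varphi$ and $\beta>1$, so that $\Lambda=n^{2-2\beta}d/\delta$. At $d/\delta\asymp n$, the level considered by Xu et al. (2026a), the rate $\sqrt{(\log n)/n}$ is attainable exactly when $\beta\ge3/2$.

Their first simulation uses $\beta=5/2$, for which $\kappa=4$. When $d/\delta\ge n^3t^4$, the minimax radius is of order $n^{-5/4}(d/\delta)^{1/4}$. The radius of MoM is at least a constant multiple of $n^{-2}(d/\delta)^{1/2}$.

## 5 Conclusions

For linear processes with coefficients $(1+l)^{-\beta}$, the best attainable tail index of the estimation error is $q+(q\beta-1)/2$. Reaching it requires estimating the effect of shocks that occurred before the first observation. Our upper bound assumes that $\beta$ and a moment bound are known, and the estimator involves a nonconvex search over a bounded number of shocks. Adaptation to an unknown $\beta$ and a fast implementation remain open.

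# Supplementary material

## A Technical Lemmas

The first lemma uses the truncation argument of Fuk and Nagaev (1971).

**Lemma A.1** (Trimmed sums). *Let $(\epsilon_u)_{u\le n}$ be independent and centered with $\|\epsilon_u\|_q\le1$. Let $|c_u|\le v_u$ and $\sum_uv_u^2\le C$. Let $T$ be the set of the $J$ indices with the largest values of $v_u|\epsilon_u|$, with ties resolved in favor of later indices. Put $W=|\sum_{u\notin T}c_u\epsilon_u|$.*

(a) *$\mathbb P(W>x)\le Cx^{-q(J+1)}$ for all $x>0$.*

(b) *For every fixed set $S$ with $\operatorname{card}(S)\le J$, we have $\mathbb E\big[W^{q\{J-\operatorname{card}(S)\}}\prod_{u\in S}|\epsilon_u|^q\big]\le C$.*

(c) *If $y>0$ and $p_y:=y^{-q}\sum_uv_u^q\le1$, then $\mathbb P\{W>C(\sqrt x+xy)\}\le2e^{-x}+p_y^{J+1}$ for all $x\ge1$.*

*Proof.* Put $Y=\max_{u\notin T}v_u|\epsilon_u|$ and $\xi_u=c_u\epsilon_u\mathbb 1\{v_u|\epsilon_u|\le y\}$. Since $\sum_u\mathbb P(v_u|\epsilon_u|>y)\le p_y$, the probability of more than $J$ exceedances is at most $p_y^{J+1}$. Outside that event,

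$$
Y\le y\qquad\text{and}\qquad W\le\Big|\sum_u\xi_u\Big|+Jy .
$$

Centering and the Cauchy–Schwarz inequality give $\sum_u|\mathbb E\xi_u|\le C\sqrt{p_y}$. The variables $\xi_u-\mathbb E\xi_u$ are bounded by $2y$ and have total variance at most $C$. Bernstein's inequality now gives (c).

Bennett's inequality gives

$$
\mathbb P\Big\{\Big|\sum_u(\xi_u-\mathbb E\xi_u)\Big|>q(J+1)y\Big\}\le2(C/y^2)^{q(J+1)/2}.
$$

Also $p_y\le Cy^{-q}$. This proves (a), even with $W+Y$ in place of $W$, and for any fixed number of trimmed terms, including zero.

For (b), delete the indices in $S$ and trim the $J'=J-\operatorname{card}(S)$ largest remaining terms. This defines $T'$, $W'$ and $Y'$, all independent of $(\epsilon_u)_{u\in S}$. We have $T'\subseteq T$ and $Y\le Y'$. The sums defining $W$ and $W'$ differ only in the terms indexed by $S\setminus T$ and $T\setminus(S\cup T')$, each of absolute value at most $Y'$. Hence $W\le W'+2JY'$. The right side has tail $O(x^{-q(J'+1)})$, so its moment of order $qJ'$ is bounded. Independence completes the proof. $\square$

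**Lemma A.2** (Block means control moments). *There is an integer $G$, depending only on $\beta$ and $Q$, with the following property. Take at most $Q$ pairs $(A_u,z_u)\in\mathbb R\times(0,1/G]$ and a number $\theta$, and put*

$$
M_r=\sum_uA_uz_u^r,\qquad F(x)=\theta+\sum_uA_u(1+z_ux)^{-\beta}.
$$

*Then, for every probability measure $\nu$ on $[0,1]$,*

$$
|\theta+M_0|+\max_{r\in[Q]}|M_r|\le C\max_{0\le r\le Q}\Big|\int F(x+r)\,\nu(dx)\Big| .
$$

*Proof.* In this proof, constants do not depend on $G$. Let $Y=\max_{r\in[Q]}|M_r|$, and let $E$ be the maximum on the right side. After adding nodes at zero if necessary, write $\prod_u(z-z_u)=z^Q+\sum_{i=1}^Qp_iz^{Q-i}$, where $|p_i|\le(Q/G)^i$. Then

$$
M_r=-\sum_{i=1}^Qp_iM_{r-i},\qquad r>Q .
$$

Put $\rho=1/(2Q+2)$ and $\varepsilon=\sum_{i=1}^Q\{Q/(G\rho)\}^i$, and take $G$ so large that $\varepsilon\le1$. The bound $|M_r|\le\rho^{r-Q}Y$ holds for $r\in[Q]$. By induction, $|M_r|\le\varepsilon\rho^{r-Q}Y$ for all $r>Q$. The binomial series then shows that, on $[0,Q+1]$, the function $F$ is within $C\varepsilon Y$ of

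$$
F_Q(x)=\theta+\sum_{r=0}^Q\binom{-\beta}{r}M_rx^r .
$$

The polynomial $y\mapsto\int F_Q(x+y)\,\nu(dx)$ is therefore bounded by $E+C\varepsilon Y$ at $y=0,\dots,Q$. By interpolation, its coefficients are bounded by $C(E+\varepsilon Y)$. They are obtained from the coefficients of $F_Q$ through a triangular matrix with unit diagonal and bounded entries. Since $\binom{-\beta}{r}\ne0$, we get $|\theta+M_0|+Y\le C(E+\varepsilon Y)$. Choose $G$ so that $C\varepsilon\le1/2$. $\square$

The next lemma is the key step. It bounds from below the cost of a set of shocks that moves the level while leaving the first $Q$ moments small.

**Lemma A.3** (The cost of a concealed shift). *Take at most $Q$ pairs $(A_j,K_j)\in\mathbb R\times[1,\infty)$, and put $M_r=\sum_jA_jK_j^{-r}$. Suppose that $|M_r|\le1$ for $r\in[Q]$, and that $|M_0|\ge(Q+2^Q)H$ with $H\ge1$. For each $b\ge1$, at least one of the following holds.*

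(a) *Some $j$ satisfies $|A_j|^q\omega_b(K_j)\ge H^qb^\gamma$.*

(b) *Some nonempty set $S$ satisfies*
$$
\prod_{j\in S}|A_j|^q\omega_b(K_j)\ge\frac{H^{q+\gamma+1}}{b}\vee\frac{H^{3q+\gamma+1}}{b^{2q+2}} .
$$

*Proof.* Suppose that a set $I$ satisfies $\prod_{i\in I}K_i\le H$, and let $p(z)=\prod_{i\in I}(1-K_iz)$. Expanding $p$ gives

$$
\Big|\sum_jA_jp(1/K_j)-M_0\Big|\le\prod_{i\in I}(1+K_i)\le2^QH .
$$

The terms with $j\in I$ vanish, and $|1-x|\le1\vee x$ for $x\ge0$. Hence some $j\notin I$ satisfies

$$
|A_j|\prod_{i\in I}\Big(1\vee\frac{K_i}{K_j}\Big)\ge H. \tag{A.1}
$$

Start with $I=\emptyset$ and add such indices until $\prod_{i\in I}K_i>H$. Enlarging $I$ preserves (A.1), so (A.1) holds for every member $j$ of the final set $I$.

Relabel this set so that $K_1\ge K_2\ge\cdots$, and let $\ell\ge1$ be the first index with $K_1\cdots K_\ell\ge H$. Put $y_r=K_r$ for $r<\ell$, and $y_\ell=H/(K_1\cdots K_{\ell-1})$. Then $y_1\ge\dots\ge y_\ell\ge1$, $y_r\le K_r$ and $\prod_ry_r=H$. By (A.1),

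$$
|A_r|\ge H\prod_{i<r}\frac{y_r}{y_i}=y_r^r\prod_{i>r}y_i,\qquad\text{so that}\qquad\prod_{r\le\ell}|A_r|\ge\prod_{r\le\ell}y_r^{2r-1}.
$$

In particular $|A_1|\ge H$. If $y_1\ge b$, this gives (a).

Suppose that $y_1<b$, and take $S=[\ell]$. Since $\omega_b$ is nondecreasing, the product in (b) is at least

$$
\Pi=\prod_{r\le\ell}y_r^{q(2r-1)}\omega_b(y_r).
$$

Both bounds $\omega_b(y_r)\ge y_r^{\gamma+1}/b$ and $\omega_b(y_r)\ge y_r^{\gamma-1}$ are available. Using the first for $r=1$ and the second for $r\ge2$ gives

$$
\Pi\ge b^{-1}y_1^{q+\gamma+1}\prod_{r\ge2}y_r^{3q+\gamma-1}\ge b^{-1}H^{q+\gamma+1}.
$$

Now use the first for $r\le2$, and set $y_2=1$ if $\ell=1$. This gives

$$
\Pi\ge b^{-2}y_1^{q+\gamma+1}y_2^{3q+\gamma+1}\prod_{r\ge3}y_r^{5q+\gamma-1}\ge b^{-2}y_1^{-2q}H^{3q+\gamma+1}.
$$

Since $y_1<b$, (b) follows. $\square$

For the lower bounds, let $(\zeta_u)$ be i.i.d. centered Gaussian variables with $\|\zeta_u\|_q=1/2$. Let $Z=(\sum_la_l\zeta_{i-l})_{i\in[n]}$, with covariance matrix $\Gamma$, and write $|g|_\Gamma=(g^\intercal\Gamma^{-1}g)^{1/2}$.

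**Lemma A.4** (Gaussian shifts). *Under Assumptions 2 and 3, for $n\ge3$ and $g\in\mathbb R^n$,*

$$
|g|_\Gamma\le C|g|_2,\qquad |g|_\Gamma\le\frac C{s_n}\Big(|g|_\infty+n\max_{i<n}|g_{i+1}-g_i|\Big).
$$

*Proof.* Extend $g$ to a finitely supported sequence on $\mathbb Z$, with Fourier transform $\hat g$. Since $|g|_\Gamma=\sup_xx^\intercal g/(x^\intercal\Gamma x)^{1/2}$, Parseval's identity and the Cauchy–Schwarz inequality give

$$
|g|_\Gamma^2\le C\int_{-\pi}^{\pi}|\hat g(\lambda)|^2|\hat a(\lambda)|^{-2}\,d\lambda .
$$

Extension by zero proves the first bound.

As $\lambda\to0$, we have $|\hat\varphi(\lambda)|\asymp|\lambda|^{\beta-1}$ if $\beta<1$, and $|\hat\varphi(\lambda)|\asymp\log(1/|\lambda|)$ if $\beta=1$ (Zygmund, 1959, Chapter V). The sequence $a-\varphi$ is summable. Together with Assumption 3, this gives

$$
|\hat a(\lambda)|^2\ge\frac{c\,ns_n^2}{1+n^2\lambda^2}
$$

for every $\beta>1/2$. Let $L$ be the bracket in the second bound. Extend $g$ linearly to zero over $n$ steps on each side. Parseval's identity yields

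$$
|g|_\Gamma^2\le\frac C{ns_n^2}\sum_i\{g_i^2+n^2(g_{i+1}-g_i)^2\}\le\frac{CL^2}{s_n^2}.\qquad\square
$$

**Lemma A.5** (Testing bound). *For $\iota\in\{0,1\}$, consider a scalar model satisfying Assumption 1 whose sample is $\mu\mathbf 1+V_\iota+Z$, with $V_\iota$ independent of $Z$. Suppose that a pair $(V_0',V_1')$ satisfies $\operatorname{Law}(V_\iota)\ge p_\iota\operatorname{Law}(V_\iota')$ and*

$$
V_1'-V_0'=\Delta\mathbf 1+g,\qquad|\Delta|>2r,\qquad|g|_\Gamma\le\varrho
$$

*almost surely, where $\Delta$ is a bounded random variable. If $p_1\wedge(p_0e^{-\varrho^2})\ge32/D$, then $R(n,d,\delta)\ge r$.*

*Proof.* For a Borel set $E$, the Cauchy–Schwarz inequality gives $\mathbb P(Z+g\in E)^2\le e^{\varrho^2}\mathbb P(Z\in E)$ for each fixed $g$ with $|g|_\Gamma\le\varrho$. Considering whether $\mathbb P(Z+g\in E)\ge1/2$, we obtain

$$
p_0\mathbb P(Z\in E)+p_1\mathbb P(Z+g\notin E)\ge\tfrac14\{p_1\wedge(p_0e^{-\varrho^2})\}\ge8/D. \tag{A.2}
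$$

Fix a scalar estimator $\hat\mu$, condition on $(V_0',V_1')$, and take

$$
E=\{z:|\hat\mu(\mu\mathbf 1+V_0'+z)-\mu|>r\}.
$$

If $Z\in E$, the error exceeds $r$ in model 0 with mean $\mu$. If $Z+g\notin E$, it exceeds $r$ in model 1 with mean $\mu-\Delta$.

Let $\bar\Delta$ bound $|\Delta|$. Give $\iota$ and $\mu$ independent uniform priors on $\{0,1\}$ and $[-2\bar\Delta,2\bar\Delta]$. Integrating (A.2) over $|\mu|\le\bar\Delta$ shows that the Bayes error probability is at least $2/D$.

Now use this prior independently in $d$ independent coordinates. The posterior is a product measure and a max-norm ball is a product set. Hence every estimator has Bayes success probability at most $(1-2/D)^d\le e^{-2\delta}<1-\delta$. $\square$

## B Proofs of Theorems

*Proof of Theorem 3.1.* By a union bound, it suffices to treat one coordinate with failure probability $1/D$. We show that a candidate with $\theta=\mu$ is admissible with probability at least $1-1/D$. We then show that any two admissible values of $\theta$ differ by at most $Cs_n\Psi$.

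**Preliminary bounds.** For $n\ge n_0$ we have $m\asymp n$. If $u$ precedes a segment and $i$ lies in its window or immediately before it, then

$$
1+i-u\asymp nK_u. \tag{B.1}
$$

For every $b\ge1$,

$$
K^{-\gamma-1}\omega_b(K)\le K^{-\{2\wedge(\gamma+1)\}}+b^{-1}\mathbb 1\{K\le b\}+b^\gamma K^{-\gamma-1}\mathbb 1\{K>b\}.
$$

The sum of the right side over $K=K_u$, $u\le n$, is at most $Cn$, uniformly in $b$. Therefore

$$
\sum_uw_u\le C\eta. \tag{B.2}
$$

**The true mean satisfies the penalty constraint.** Put $v_u=n^{-1/2}K_u^{-\beta}$, so that $\sum v_u^2\le C$ and $\sum v_u^q\le Cn^{1-q/2}$. Let $T$ be as in Lemma A.1, and put $e_u=\epsilon_u\mathbb 1\{u\in T\}$. With the convention $a_l=\varphi_l=0$ for $l<0$, the residual of the candidate $(\mu,e)$ at time $i$ is

$$
\sum_{u\notin T}a_{i-u}\epsilon_u+\sum_{u\in T}(a_{i-u}-\varphi_{i-u})\epsilon_u. \tag{B.3}
$$

By (B.2) and Markov's inequality, the event $\Omega=\{\sum_uw_u|\epsilon_u|^q\le C\Lambda\}$ has probability at least $1-1/(4D)$. On $\Omega$, and in the window of a free segment, (B.1) and (2.3) bound the second sum in (B.3) by $CBn^{-1}\Lambda^{1/q}s_n\le Cs_n$.

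For a probe $P$ of level 1 and $0\le r\le Q$, let $c_u^{P,r}$ be the average of $a_{i-u}$ over $i\in P+rm$. Then

$$
|c_u^{P,r}|\le Cs_nv_u .
$$

For $u\ge1$ this follows from $\sum_{l\le n}|a_l|\le C\sqrt n\,s_n$. For $u\le0$ it follows from (B.1). Define

$$
N_*=1+s_n^{-1}\sum_{P,r}\Big|\sum_{u\notin T}c_u^{P,r}\epsilon_u\Big|,
$$

where the outer sum has $(Q+1)^2$ terms. On $\Omega$ we have $N_1(\mu,e)\le CN_*$. Lemma A.1(b) and (B.2) give

$$
\mathbb E\operatorname{pen}_{N_*}(e)\le C\sum_{j=1}^J\Big(\sum_uw_u\Big)^j\le C\eta .
$$

Thus $\operatorname{pen}_{N_*}(e)\le C\Lambda$ with probability at least $1-1/(4D)$. The penalty is nondecreasing in $N$, and $\operatorname{pen}_{CN}\le C^{qJ}\operatorname{pen}_N$ for $C\ge1$. Hence the first condition in (3.1) holds on these two events if $C_0$ is large enough.

**The true mean satisfies the residual constraint.** We show that $N_k(\mu,e)\le C\bar N$ on $\Omega$, outside a further event of probability at most $1/(2D)$.

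*Case 1: $D\ge\eta^{-2}$.* Here $k=1$ and $\Lambda\ge\sqrt D$. Since $q(J+1)\ge4\kappa$, Lemma A.1(a) gives $N_*\le CD^{1/(4\kappa)}\le Cb_1$ with the required probability.

*Case 2: $D<\eta^{-2}$ and $q>2$.* Here $k=1$ and $D\le n^{2\gamma}$. Apply Lemma A.1(c) with $y=n^{-(q-2)/(4q)}$ and $x=Ct$. Then $xy\le C$ and $p_y\le Cn^{-(q-2)/4}$. The choice of $J$ gives $p_y^{J+1}\le Cn^{-2q\beta}\le Cn^{-2}/D$. Hence $N_*\le C\sqrt t$ with the required probability when $n\ge n_0$.

*Case 3: $D<\eta^{-2}$ and $q=2$.* Here $k\asymp t\le C\log n$, so probes of level $k$ have length $m'\asymp n/k$. Call a time *local* to a probe if it lies in the cell of that probe or in one of the translates of the cell by $m,\dots,Qm$. Different probes have disjoint sets of local times. Split each block average of the first sum in (B.3) into its local and nonlocal parts.

In a free segment, trimming does not alter the local parts. An untrimmed local part has standard deviation at most $Cs_{m'}\le C\sqrt k\,s_n$. By Chebyshev's inequality, all $Q+1$ untrimmed local parts of a given probe are bounded by $C\sqrt k\,s_n$, except with probability $1/30$. These exceptions are independent across probes. The probability that they occur for at least half of the probes in some segment is at most

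$$
(Q+1)2^k30^{-k/2}\le(Q+1)e^{-k}\le1/(4D).
$$

A nonlocal innovation enters only at lags of at least $m'$. Together with (B.1), this bounds its coefficient by $Ck^\beta\sqrt\eta\,s_nv_u$. By Lemma A.1(a) and a union bound, with probability at least $1-1/(4D)$ all nonlocal parts are bounded by

$$
Ck^\beta\sqrt\eta\,(kD)^{1/(2J+2)}s_n\le C(\eta D)^{1/(2\kappa)}s_n\le Cb_1s_n .
$$

Here we used $k\le C\log D$, $2J+2\ge4\kappa$ and $\eta\le1$. Hence $N_k(\mu,e)\le C\bar N$ in this case too.

Fix $C_0$ so that $(\mu,e)$ is admissible with probability at least $1-1/D$.

**Comparing two admissible candidates.** The rest of the proof is deterministic. Let $(\theta,e)$ and $(\theta',e')$ be any admissible candidates. There are $2J+1$ segments, so one of them is free for both. Let $\tau$ be the time just before its window. For $u$ preceding the segment, put $L_u=1+\tau-u$ and $z_u=m/L_u\le1/G$. For $i$ in the window,

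$$
\varphi_{i-u}=L_u^{-\beta}\{1+z_u(i-\tau)/m\}^{-\beta}.
$$

Let $f$ be either $e-e'$ or $e$. Suppose that some probe $P$ of this segment satisfies

$$
|(\theta-\theta')\mathbf 1+\varphi*f|_P\le CNs_n \tag{B.4}
$$

with $N\ge1$. Apply Lemma A.2 with $A_u=f_uL_u^{-\beta}$, for the times $u$ preceding the segment. It shows that $|\theta-\theta'+M_0|$ and $|M_1|,\dots,|M_Q|$ are at most $C_1Ns_n$. Put $H=|M_0|/\{(Q+2^Q)C_1Ns_n\}$. Then

$$
|\theta-\theta'|\le CN(1+H)s_n. \tag{B.5}
$$

If $H\ge1$, apply Lemma A.3 to the pairs $(A_u/(C_1Ns_n),1/z_u)$, with $b\in\{b_1,b_2\}$. By (B.1), $L_u\asymp nK_u$ and $1/z_u\asymp K_u$. Also $\omega_b(xK)\le x^{\gamma+1}\omega_b(K)$ for $x\ge1$. Hence $|A_u/s_n|^q\omega_b(1/z_u)\le Cw_u|f_u|^q$. Admissibility gives $w_u|f_u|^q\le C\Lambda$. The two alternatives of the lemma therefore become

$$
(NH)^qb^\gamma\le C\Lambda, \tag{B.6}
$$

or, for some nonempty $S$ with at most $Q$ elements,

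$$
\frac{H^{q+\gamma+1}}b\vee\frac{H^{3q+\gamma+1}}{b^{2q+2}}\le C\prod_{u\in S}\frac{w_u|f_u|^q}{N^q}. \tag{B.7}
$$

Call $e$ *active* if $\sum_uw_u|e_u|^q\ge1$.

**Both candidates are active.** Assume without loss of generality that $N:=N_1(\theta,e)\ge N_1(\theta',e')$. The probe of level 1 gives (B.4) with $f=e-e'$. Take $b=b_1$, and recall that $\Lambda\le b_1^{2q+\gamma}$.

Put $\mathcal E(e)=\prod_u(1+w_u|e_u|^q/N^q)$. Activity and (3.1) give $N^{q(J-1)}\le C_0\Lambda$. In particular $N\le Cb_1$, and

$$
N^{q(J-1)}\mathcal E(e)\le N^{q(J-1)}+\operatorname{pen}_N(e)\le2C_0\Lambda .
$$

The same argument for $e'$, with its smaller residual level, gives $\mathcal E(e')\le2C_0\Lambda$.

If $H<1$, then $NH\le Cb_1$. If (B.6) holds, then $NH\le Cb_1^2$. If (B.7) holds, its right side is at most

$$
C\mathcal E(e)\mathcal E(e')\le C\Lambda^2N^{-q(J-1)}.
$$

Since $q(J-1)\ge3q+\gamma+1$, this yields

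$$
(NH)^{3q+\gamma+1}\le C\Lambda^2b_1^{2q+2}\le Cb_1^{2(3q+\gamma+1)} .
$$

In every case, (B.5) gives $|\theta-\theta'|\le Cb_1^2s_n$.

**One candidate is not active.** Assume that this is $e'$. By (B.1), $|(\varphi*e')_i|\le Cs_n$ throughout the window. Each candidate has residual at most $C_0\bar Ns_n$ on more than half of the probes of level $k$, so some probe serves both. Thus (B.4) holds with $f=e$ and $N=\bar N$. Take $b=b_2$, and recall that $\Lambda\bar N^{-q}\le b_2^{q+\gamma}$.

If $H<1$ or (B.6) holds, then $H\le Cb_2$. If (B.7) holds, then the bound $\prod_{u\in S}w_u|e_u|^q\le C_0\Lambda$ from (3.1) gives

$$
H^{q+\gamma+1}/b_2\le C\Lambda\bar N^{-q}\le Cb_2^{q+\gamma},
$$

and again $H\le Cb_2$. By (B.5), $|\theta-\theta'|\le C\bar Nb_2s_n$.

**Final rate.** We have $b_1^2\le1+\Lambda^{1/\kappa}$ and $\Lambda b_1^\gamma\le b_1^{2(q+\gamma)}$. Hence

$$
b_1^2+\bar Nb_2\le b_1^2+\bar N+(\Lambda\bar N^\gamma)^{1/(q+\gamma)}\le C\Psi .\qquad\square
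$$

*Proof of Theorem 3.2.* We bound $R$ from below by each term of (2.2).

**The Gaussian term.** Use Lemma A.5 with $V_0=V_1=0$, $p_0=p_1=1$, $\Delta=cs_n\sqrt t$ and $g=-\Delta\mathbf 1$. For small $c$, Lemma A.4 allows $\varrho^2=t/6$. Since $D\ge64$, we have $e^{-\varrho^2}\ge32/D$. Thus $R\ge cs_n\sqrt t$.

If $D\le D_0$ or $\Lambda\le t^{q/2}$, then $\Psi\le C\sqrt t$ and we are done. Assume from now on that neither holds.

**Sparse shocks.** Let $K\ge1$ be an integer and $C_2\ge256$ a constant. Put

$$
p=\frac{C_2}{KnD},\qquad h=2^{-\beta-2}p^{-1/q},\qquad\alpha=\frac{h(Kn)^{-\beta}}{s_n}=2^{-\beta-2}\Big(\frac{\Lambda}{C_2K^\gamma}\Big)^{1/q}.
$$

Let $(\xi_u)$ be i.i.d. and independent of $(\zeta_u)$, equal to each of $\pm1$ with probability $p/2$ and to $0$ otherwise. For $h'\in\{h,2^{\beta+1}h\}$, the innovations $\zeta_u+h'\xi_u$ satisfy Assumption 1.

Let $\mathcal L$ be a set of $Kn$ integers in $[0,4Kn]$. Consider the event that $\xi_{-L}=1$ for one $L\in\mathcal L$, while all other $\xi_u$ with $-4Kn\le u\le n$ vanish. If $D\ge10C_2$, its probability is at least

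$$
Kn\,\frac p2\,(1-p)^{5Kn}\ge\frac{C_2}{4D}. \tag{B.8}
$$

Given this event, $L$ is uniform on $\mathcal L$. The shock part of the sample is then $(h'a_{L+i})_{i\in[n]}+U$, where $U$ comes from the times $u<-4Kn$ and is independent of the event and of $L$.

Assumption 2 implies $|a_{l+1}-a_l|\le Cl^{-\beta-1}$ for $l\ge1$. Lemma A.4 therefore gives $|(a_{l+i})_{i\in[n]}|_\Gamma\le Cl^{-\beta}/s_n$ for $l\ge n$. Since $h'^2p\le1$,

$$
\mathbb E|U|_\Gamma^2\le Cs_n^{-2}\sum_{l\ge n}l^{-2\beta}\le C .
$$

Hence $|U|_\Gamma\le C_3$ with probability at least $1/2$, where $C_3$ does not depend on $C_2$. Conditioning on both events gives a vector $V'$ as in Lemma A.5, with weight $C_2/(8D)$.

**One shock against Gaussian noise.** Choose $K=\lceil(\Lambda t^{-q/2})^{1/(q+\gamma)}\rceil$, so that $\alpha/K\le C_2^{-1/q}\sqrt t$. Let $V_0=0$ and $p_0=1$. In model 1 use $h'=h$ and $\mathcal L=(Kn,2Kn]\cap\mathbb Z$.

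Take $\Delta=ha_L$, which is at least $c\alpha s_n$ for $n\ge n_0$, and $g_i=h(a_{L+i}-a_L)+U_i$. By Lemma A.4,

$$
|g|_\Gamma\le C_3+C\alpha/K .
$$

For $C_2$ large, we may take $\varrho^2=2C_3^2+t/2$. The hypothesis of Lemma A.5 then holds for $D\ge D_0$, and

$$
R\ge c\alpha s_n\ge cs_n(\Lambda t^{\gamma/2})^{1/(q+\gamma)} .
$$

**Two shocks with the same slope.** Choose $K=\lceil\Lambda^{1/(2\kappa)}\rceil$, so that $\alpha\le K^2$. In model 0 use $h'=h$ and $\mathcal L=(Kn,2Kn]\cap\mathbb Z$. In model 1 use $h'=2^{\beta+1}h$ and the set $2\mathcal L$. Couple the shock times as $-L$ and $-2L$. The function

$$
\psi(x)=2^{\beta+1}(2L+x)^{-\beta}-(L+x)^{-\beta}
$$

satisfies $\psi(0)=L^{-\beta}$, $\psi'(0)=0$ and $|\psi''|\le CL^{-\beta-2}$ on $[0,\infty)$. Thus $V_1'-V_0'=\Delta\mathbf 1+g$, where $\Delta=hL^{-\beta}\ge2^{-\beta}\alpha s_n$ and

$$
g_i=h\{\psi(1+i)-\psi(0)\}+h\{2^{\beta+1}(a-\varphi)_{2L+i}-(a-\varphi)_{L+i}\}+(U_1-U_0)_i .
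$$

We bound the $\Gamma$-norms of these three vectors in turn.

- The first has norm at most $C\alpha/K^2\le C$, by the second bound in Lemma A.4.
- The second vanishes if $B=0$. Otherwise (2.3) gives $K\le2\sqrt n$, and the first bound in Lemma A.4 shows that its norm is at most $CB\alpha s_n/(K\sqrt n)\le C$.
- The third has norm at most $2C_3$.

So we may take $\varrho$ to be a constant that does not depend on $C_2$. Choose $C_2=256e^{\varrho^2}$. Lemma A.5 gives $R\ge c\alpha s_n\ge cs_n\Lambda^{1/\kappa}$.

This proves $R\ge cs_n\Psi$. The three regimes follow from Theorem 3.1 by comparing the terms of (2.2). $\square$

*Proof of Theorem 3.3.* (a) Take $\boldsymbol\mu=0$ and independent coordinates with innovations $h\xi_u$ as above, where $K=1$, $C_2=256$ and $\mathcal L=(n,2n]\cap\mathbb Z$. For one coordinate,

$$
\mathbb E|U|_\infty\le\|U_1\|_2+\sum_{i<n}\|U_{i+1}-U_i\|_2\le Ch\sqrt p\,n^{1/2-\beta}\le Chn^{-\beta}D^{-1/2}.
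$$

On the event in (B.8), every observation is at least $chn^{-\beta}-|U|_\infty$. Hence, for $D\ge D_0$, all observations of the coordinate exceed $chn^{-\beta}/2$ with probability at least $2/D$. This happens in some coordinate with probability at least $1-e^{-2\delta}>\delta$. A range-preserving estimator then has error greater than $chn^{-\beta}/2$, and $h\asymp(nD)^{1/q}$.

(b) Choose $j$ with $2n\le2^j<4n$. For each of the $n$ values $L=2^j-2,\dots,2^j+n-3$, we have $a_{L+i}=2^{-j\beta}$ for all $i\in[n]$. Use the innovations $\zeta_u+h\xi_u$ in both models, with $K=2$ and $C_2=256$.

In model 0, condition on there being no shock in $[-8n,n]$. For $D\ge D_0$ this has probability at least $1/2$. In model 1, condition on there being exactly one shock in that range, positive and located at one of the above times $-L$. This has probability at least $np/4=32/D$. Use the same $U$ in both models. Then $V_1'-V_0'=h2^{-j\beta}\mathbf 1$, and Lemma A.5 applies with $g=0$ and $\varrho=0$. $\square$

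*Proof of Corollary 3.4.* We combine confidence intervals as in Devroye et al. (2016). Since $\eta\le1$ and $q+\gamma>\kappa$, we have $\Psi\le CD^{1/\kappa}$. For each $j\ge6$, Theorem 3.1 therefore gives a closed interval $I_j$ of length $Cs_n2^{j/\kappa}$ that contains $\mu$ with probability at least $1-2^{-j}$.

Let $\hat\jmath$ be the smallest $j\ge6$ for which $\bigcap_{i\ge j}I_i$ is nonempty. It is finite almost surely. Let $\tilde\mu$ be the midpoint of that intersection. With probability at least $1-2^{1-j}$, all the intervals $I_i$ with $i\ge j$ contain $\mu$. In that case $\hat\jmath\le j$, and both $\mu$ and $\tilde\mu$ lie in $I_j$. This proves the tail bound, and hence finiteness of the risk for $p<\kappa$.

Conversely, every estimator satisfies $\sup\mathbb E|\hat\mu-\mu|^p\ge\delta\operatorname{rad}(\hat\mu)^p$ for every $\delta$. Fix $n$ and let $\delta\to0$. The right side diverges for $p>\kappa$ by Theorem 3.2. For range-preserving estimators it diverges for $p>q$ by Theorem 3.3(a). $\square$
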